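# A Short Proof of Consistency for Distributional Random Forests under Complex Survey Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Zou, Matabuena and Kosorok (2025). The theorem says that, at an atom of the covariate law, their survey-calibrated distributional random forest converges in maximum mean discrepancy to both the finite-population and the super-population conditional law. Our proof consists of a second-moment bound, a count of the units in a leaf, and the Cauchy–Schwarz inequality. It treats single-stage and two-stage designs together, holds for any number of trees, and uses only some of the original hypotheses. The last point matters because one of the discarded hypotheses conflicts with the presence of an atom. We also show that the method applies at points that are not atoms.

## 1 Introduction

This note concerns estimation of the law of an outcome $Y$ given $X=\mathbf x$ from a survey sample with unequal inclusion probabilities, strata and clusters. Zou, Matabuena and Kosorok (2025), hereafter ZMK, introduced the survey-calibrated distributional random forest (SDRF) for this problem. Their main result, Theorem 10, is its consistency in maximum mean discrepancy (MMD).

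**Why a new proof.** The original argument splits the error into five terms. It needs four preparatory lemmas, a random set of "good" trees, second-order expansions of two ratios, and third and fourth moments of the weights. Two-stage designs then require a second pass.

**A reference-set view.** We compare the leaf of a single tree with a set of population units that does not depend on the sample. On such a set the weights average to one, by Chebyshev's inequality. At an atom we take the units with $X_i=\mathbf x$. Their number is of order $N$, they all lie in the leaf, and the leaf contains only $o_p(N)$ others. By Cauchy–Schwarz those others carry negligible weight, however the tree selected them.

**Contributions.**

- *A short proof of the full theorem.* Theorem 4 gives both conclusions of ZMK's Theorem 10 for both classes of designs, without using any of their lemmas.
- *Fewer hypotheses.* We do not need the Lipschitz condition, the regularization conditions (A1)–(A3), any rate for the leaves, or a growing number of trees.
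- *Points without mass.* With the oracle leaf as reference set, the same comparison gives consistency without an atom (Theorem 6). This extension plays no part in the proof of Theorem 4.

**Related work.** Distributional forests for i.i.d. data are due to Ćevid et al. (2022). Toth and Eltinge (2011) and Toth and McConville (2024) prove design consistency of regression trees and forests. We know of no proof of the SDRF theorem other than ZMK's.

Our tools are familiar. Variance bounds from second-order inclusion probabilities are standard (Robinson and Särndal, 1983; Breidt and Opsomer, 2000), also for Hilbert-valued data (Cardot et al., 2010). That averaging preserves the consistency of a randomized rule is used by Biau et al. (2008). Closest in spirit are Bladt and Lemvig (2026a), who give elementary tree-by-tree proofs for i.i.d. data with a covariate density. Bladt and Lemvig (2026b) use the reduction of trees to stratified estimators at covariate values of positive probability. The union bound over boxes in our extension is a simple form of the adaptive concentration of Wager and Walther (2015).

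**Outline.** Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material, where Sections S1–S3 contain the entire proof of the main theorem.

## 2 Set-up and Background

The finite population consists of the first $N$ terms of an i.i.d. sequence $(X_i,Y_i,Z_i)$ with law $P$. Here $X_i\in\mathcal X\subseteq\mathbb R^p$, $Y_i\in\mathcal Y$, and $Z_i$ holds the design variables. Write $[N]:=\{1,\dots,N\}$. Let $P_X$ be the law of $X$ and $P_X^N$ the empirical law of $X_1,\dots,X_N$. For nonempty $R\subseteq[N]$ put $P_R:=|R|^{-1}\sum_{i\in R}\delta_{Y_i}$. The two targets are
$$
P^N_{\mathbf x}:=P_{\{i\in[N]:\,X_i=\mathbf x\}},\qquad P_{\mathbf x}:=P_{Y\mid X=\mathbf x}.
$$

### 2.1 Survey Design

The symbols $\mathbb P,\mathbb E,o_p,O_p$ and $\xrightarrow{p_d}$ refer to sampling, resampling and tree growing, with the population held fixed. Hypotheses and conclusions in these terms are meant for $P$-almost every population sequence. We write $\xrightarrow{p_\otimes}$ for convergence in probability when the population is random as well. Constants $c,C>0$ do not depend on $N$.

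Let $\xi_i$ be the inclusion indicator of unit $i$. Put $\pi_i:=\mathbb E\xi_i$, $\pi_{ij}:=\mathbb E\xi_i\xi_j$, $n_s:=\sum_i\xi_i$ and $n:=\mathbb En_s$. We keep ZMK's labels for the hypotheses but list only the parts that we use.

*Assumptions on single-stage designs.* Each unit is its own primary sampling unit (PSU), and we set $M_{\max}:=1$.

- **(D2)** $n_s/N\xrightarrow{p_d}f>0$.
- **(D3)** $\min_i\pi_i\ge\underline\lambda\, n/N$ for some $\underline\lambda>0$.
- **(D4)** $|\pi_{ij}-\pi_i\pi_j|\le C_1/n_s$ almost surely, for $i\ne j$.

*Assumptions on stratified two-stage designs.* As in ZMK, there are $K$ PSUs, each with at most $M_{\max}$ units. PSU $\ell$ is selected with probability $\pi^{(1)}_\ell$. If it is, its unit $i$ is selected with probability $\pi_i^{(2)}$, whichever other PSUs were drawn. Put $n_{\rm eff}:=\sum_\ell\pi^{(1)}_\ell$.

- **(D-TS1)** Strata are sampled independently. Given the first stage, distinct PSUs are subsampled independently.
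- **(D-TS2)** Condition (D2) holds.
- **(D-TS3)** The numbers $K\pi^{(1)}_\ell/n_{\rm eff}$ and $\pi^{(2)}_i$ lie between positive constants.
- **(D-TS4)** For distinct PSUs in one stratum, the joint selection probability satisfies $|\pi^{(1)}_{\ell\ell'}-\pi^{(1)}_\ell\pi^{(1)}_{\ell'}|\le C_1/n_{\rm eff}$.

### 2.2 Kernel Mean Embeddings

*Assumptions on outcomes and kernel.*

- **(S1)** $\mathcal Y$ is Polish.
- **(K1)** The kernel $\mathbf k$ is bounded and positive definite, and each $\mathbf k(y,\cdot)$ is continuous.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathbf k$. Its elements are continuous functions on a separable space, so $\mathcal H$ is separable and $y\mapsto\mathbf k(y,\cdot)$ is measurable. The embedding and the MMD are
$$
\mu_{\mathbf k}(Q):=\int\mathbf k(y,\cdot)\,dQ(y),\qquad d_{\mathbf k}(Q,Q'):=\|\mu_{\mathbf k}(Q)-\mu_{\mathbf k}(Q')\|.
$$
We rescale so that $\mathbf k(y,y)\le1$. Then $\phi_i:=\mathbf k(Y_i,\cdot)$ has norm at most $1$, and all MMDs below are at most $2$.

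## 3 The SDRF Estimator and Theoretical Results

Given the population, the $B$ trees of the forest are identically distributed, with a law that does not depend on $B$. We describe one tree and omit its index.

### 3.1 Resampling and Honesty

Each sampled unit receives a multiplier $n_i^*\ge0$, and we set $n_i^*:=0$ for the others. Write $\bar n_i:=\mathbb E(n_i^*\mid\xi)$.

*Assumptions on the multipliers.*

- **(R1)** Given the population and the sample, the law of $n^*$ depends only on $(\xi,Z_1,\dots,Z_N)$.
- **(R2)** $\eta_N:=\max_{i:\xi_i=1}|\bar n_i-1|=o_p(1)$ and $V_N:=\max_i\mathbb E\{(n_i^*)^2\mid\xi\}=O_p(1)$.
- **(R3)** $\max_i\sum_{j\ne i}|\operatorname{Cov}(n_i^*,n_j^*\mid\xi)|\le CV_N$.

**Remark 1.** ZMK bound a moment of order $2+\epsilon$ in (R2). We take their bound to be uniform in $N$, as their proof does. Their (R3) has the largest conditional variance in place of $V_N$. Both conditions imply ours.

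Independent coin tosses, independent also of $(\xi,n^*)$, send each PSU to the splitting sample with probability $q\in(0,1)$ and to the estimation sample otherwise. Let $e_i$ indicate that the PSU of unit $i$ goes to the estimation sample.

The tree partitions $\mathcal X$ by axis-parallel cuts, and $L^*(z)$ denotes its leaf containing $z$. Similarly, $L(z)$ is the leaf of the *oracle* tree, which is grown on the whole population, independently of $(\xi,n^*,e)$. Every leaf is the intersection of $\mathcal X$ with a *box*, meaning a product of intervals. We need nothing else about the splitting rule.

**Definition 2 (SDRF; ZMK, Algorithm 1).** Put
$$
W_i:=\frac{\xi_i\,n_i^*\,e_i}{\pi_i(1-q)},\qquad \Lambda:=\{i\in[N]:X_i\in L^*(\mathbf x)\},\qquad
\widehat P_{\rm tree}:=\frac{\sum_{i\in\Lambda}W_i\delta_{Y_i}}{\sum_{i\in\Lambda}W_i}.
$$
If the denominator vanishes, $\widehat P_{\rm tree}$ may be zero or any probability measure. The forest estimate $\widehat P_B$ is the average of these measures over the $B$ trees.

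### 3.2 Consistency Results

Throughout we assume (S1), (K1), (R1)–(R3), and either set of design conditions. The following comparison underlies both theorems.

**Proposition 3 (Reference sets).** *Let $R\subseteq[N]$ be independent of $(\xi,n^*,e)$ given the population. If $|R|\xrightarrow{p_d}\infty$ and $\sum_{i\in\Lambda\triangle R}W_i=o_p(|R|)$, then $d_{\mathbf k}(\widehat P_{\rm tree},P_R)\xrightarrow{p_d}0$.*

*Assumptions on the leaves.* Let $k_N\to0$ be deterministic, with $Nk_N^p\to\infty$. Diameters are taken in a Borel metric $\rho$ on $\mathcal X$.

- **(B1)** $\mathbb P\{\operatorname{diam}L(\mathbf x)\ge k_N\}\to0$.
- **(B2)** $D_N:=\sup_z\nu\{L^*(z)\triangle L(z)\}=o_p(k_N^p)$.

ZMK state (B2) as a probability for $X$ and use it as a population proportion. We allow both $\nu=P_X$ and $\nu=P_X^N$. They leave the range of the supremum undefined and apply the bound at $z=\mathbf x$. That is the only point at which the next theorem uses it.

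**Theorem 4 (ZMK's Theorem 10, under fewer hypotheses).** *Suppose that $p_{\mathbf x}:=P(X=\mathbf x)>0$ and that (B1)–(B2) hold. Then, for almost every population sequence,*
$$
\sup_{B\ge1}\mathbb E\,d_{\mathbf k}(\widehat P_B,P^N_{\mathbf x})\to0
\qquad\text{and}\qquad
\sup_{B\ge1}\mathbb E\,d_{\mathbf k}(\widehat P_B,P_{\mathbf x})\to0 .
$$
*In particular, both distances tend to zero in design probability as $N,B\to\infty$. In place of (B1)–(B2), it suffices that $\operatorname{diam}L(\mathbf x)$ and $\nu\{L^*(\mathbf x)\setminus L(\mathbf x)\}$ be $o_p(1)$.*

**Remark 5.** ZMK also assume (A2), which requires $P^N_X\{B_r(\mathbf x)\}\le Mr^p$ for balls of radius $r\le k_N$. At an atom the left side is eventually at least $p_{\mathbf x}/2$, while the right side tends to zero. Their hypotheses therefore cannot all hold as printed. We make no use of this conflict: Theorem 4 omits (A2), and its hypotheses can be met. For example, let $X$ have finite support $\mathcal X$, and grow the trees until they separate all observed covariate values.

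One can instead keep (A2) and drop the atom. Then $P^N_{\mathbf x}$ is no longer defined, and the target is $P_{\mathbf x}$.

**Theorem 6 (No atom).** *Let $\rho$ be Euclidean, with balls taken in $\mathcal X$, and let $z\mapsto\mu_{\mathbf k}(P_z)$ be Lipschitz. Assume (B1) and (B2), the supremum covering $\mathbf x$ and all sampled covariates. For constants $0<c_1\le1$ and $0<m<M$, assume also:*

- **(A1)** *If $\operatorname{diam}L(\mathbf x)<k_N$, then $B_{c_1k_N}(\mathbf x)\subseteq L(\mathbf x)$.*
- **(A2)** *Almost surely for large $N$, $mr^p\le P^N_X\{B_r(\mathbf x)\}\le Mr^p$ for $r\in\{c_1k_N,k_N\}$.*

*Then $d_{\mathbf k}(\widehat P_B,P_{\mathbf x})\xrightarrow{p_\otimes}0$ for every sequence $B=B_N$. If $Nk_N^p/\log N\to\infty$, then also $d_{\mathbf k}(\widehat P_B,P_{\mathbf x})\xrightarrow{p_d}0$.*

Theorem 4 also yields ZMK's corollary on plug-in estimators.

**Corollary 7.** *In the setting of Theorem 4, let $\Psi$ be a measurable map into a metric space $(\mathcal V,d_v)$ that is $d_{\mathbf k}$-continuous at $P_{\mathbf x}$. Then $d_v\{\Psi(\widehat P_B),\Psi(P^N_{\mathbf x})\}\xrightarrow{p_d}0$ and $\Psi(\widehat P_B)\xrightarrow{p_\otimes}\Psi(P_{\mathbf x})$.*

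## 4 Discussion

The design enters only through the two bounds of Lemma S1. Any design with bounded PSUs that satisfies them is covered, whatever its number of stages. We also never use independence between the splitting and estimation samples, which can fail under dependent sampling (An et al., 2026).

Like ZMK, we assume (B1) and (B2) and do not derive them from the splitting rule. At an atom, only weak versions are needed. The uniform version in Theorem 6 is strong: Section S4 shows that it forces the fitted and oracle leaves to contain exactly the same sampled units, with probability tending to one.

---

# Supplementary Material

The proof of Theorem 4 uses two classical limit theorems.

- *The strong law.* Averages of bounded i.i.d. vectors in a separable Hilbert space converge almost surely to their mean (Mourier, 1953).
- *Glivenko–Cantelli for boxes.* For any law on $\mathbb R^p$, $\sup_{A\text{ a box}}|P^N_X(A)-P_X(A)|\to0$ almost surely (Vapnik and Chervonenkis, 1971). This is needed only when $\nu=P_X$.

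## S1 Survey Design

**Lemma S1.** *For large $N$, $\min_i\pi_i\ge c$ and $\max_i\sum_j|\pi_{ij}-\pi_i\pi_j|\le C$.*

*Proof.* Bounded convergence gives $n/N\to f$. For one stage, the first bound is then (D3). For two stages, (D-TS3) bounds $\max_i\pi_i/\min_i\pi_i$, and the $\pi_i$ have average $n/N$, so it holds again.

Now let $i,j$ lie in distinct PSUs $\ell,\ell'$. For one stage, $n_s\ge n$ has positive probability, so (D4) gives $|\pi_{ij}-\pi_i\pi_j|\le C_1/n$. For two stages, (D-TS1), (D-TS4) and $n\le M_{\max}n_{\rm eff}$ give
$$
|\pi_{ij}-\pi_i\pi_j|=|\pi^{(1)}_{\ell\ell'}-\pi^{(1)}_\ell\pi^{(1)}_{\ell'}|\,\pi_i^{(2)}\pi_j^{(2)}\le C_1M_{\max}/n .
$$
The PSU of $i$ contributes at most $M_{\max}$ further terms, each at most $1$. So every row sum is at most $M_{\max}(1+C_1N/n)$, which is bounded. ∎

## S2 Resampling

**Lemma S2.** *Let $R$ be independent of $(\xi,n^*,e)$ given the population, with $|R|\xrightarrow{p_d}\infty$. Let $a_i$ be vectors of norm at most $1$ in a Hilbert space, determined by the population. Then $\|\sum_{i\in R}(W_i-1)a_i\|=o_p(|R|)$.*

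*Proof.* For a fixed set $R$ and centered real variables $\zeta_i$, expanding the square gives
$$
\mathbb E\Big\|\sum_{i\in R}\zeta_ia_i\Big\|^2\le|R|\,\max_i\sum_j|\operatorname{Cov}(\zeta_i,\zeta_j)|. \tag{1}
$$
Write $W_i=u_ig_i$, where $u_i:=\xi_i/\pi_i\le1/c$ and $g_i:=n_i^*e_i/(1-q)$. Then
$$
W_i-1=(u_i-1)+u_i(g_i-\bar n_i)+u_i(\bar n_i-1).
$$

The variables $u_i-1$ are centered. By Lemma S1, their absolute covariances have bounded row sums. Conditioning on $R$, (1) and Markov's inequality show that they contribute $O_p(|R|^{1/2})$.

Given $\xi$, the variable $g_i$ has mean $\bar n_i$ and second moment at most $V_N/(1-q)$. For units in distinct PSUs, independence of the coins gives $\operatorname{Cov}(g_i,g_j\mid\xi)=\operatorname{Cov}(n_i^*,n_j^*\mid\xi)$. Hence, by (R2)–(R3),
$$
\max_i\sum_j|\operatorname{Cov}(u_ig_i,u_jg_j\mid\xi)|\le\frac{V_N}{c^2}\Big(C+\frac{M_{\max}}{1-q}\Big)=O_p(1).
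$$
Conditioning on $(R,\xi)$, the second terms therefore also contribute $O_p(|R|^{1/2})$.

The third terms contribute at most $|R|\eta_N/c=o_p(|R|)$. ∎

## S3 Consistency of MMD

*Proof of Proposition 3.* Lemma S2 and the hypothesis on $\Lambda\triangle R$ give
$$
\frac1{|R|}\sum_{i\in\Lambda}W_ia_i=\frac1{|R|}\sum_{i\in R}a_i+o_p(1).
$$
With $a_i=\phi_i$ the right side is $\mu_{\mathbf k}(P_R)+o_p(1)$, and with $a_i=1$ it is $1+o_p(1)$. Since $\|\mu_{\mathbf k}(P_R)\|\le1$, dividing gives $\mu_{\mathbf k}(\widehat P_{\rm tree})=\mu_{\mathbf k}(P_R)+o_p(1)$. ∎

*Proof of Theorem 4.* Let $R:=\{i\in[N]:X_i=\mathbf x\}$. This set is determined by the population, and $R\subseteq\Lambda$ because $\mathbf x\in L^*(\mathbf x)$. The strong law for $\mathbb 1(X_i=\mathbf x)$ and $\mathbb 1(X_i=\mathbf x)\phi_i$ gives, almost surely,
$$
|R|/N\to p_{\mathbf x}>0,\qquad d_{\mathbf k}(P^N_{\mathbf x},P_{\mathbf x})\to0. \tag{2}
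$$
Let $U_r:=\{z:0<\rho(z,\mathbf x)<r\}$. Fix a population sequence for which the hypotheses, (2) and Glivenko–Cantelli hold, and for which $P_X^N(U_r)\to P_X(U_r)$ for every rational $r>0$. Almost every sequence qualifies. Abbreviate $L:=L(\mathbf x)$ and $L^*:=L^*(\mathbf x)$.

**Part A: the leaf contains few other units.** First, $P^N_X(L^*\setminus L)=o_p(1)$. For $\nu=P^N_X$ this follows at once from (B2). For $\nu=P_X$ it follows from (B2) and Glivenko–Cantelli, applied to the boxes $L^*$ and $L^*\cap L$.

Fix a rational $r>0$. By (B1), with probability tending to one, $L\setminus\{\mathbf x\}\subseteq U_r$, and then
$$
\frac{|\Lambda\setminus R|}{N}\le P_X^N(L^*\setminus L)+P^N_X(U_r)=P_X(U_r)+o_p(1).
$$
The sets $U_r$ decrease to the empty set as $r\downarrow0$. Hence $|\Lambda\setminus R|=o_p(N)$.

**Part B: those units carry little weight.** Since $\mathbb E(W_i^2\mid\xi)\le V_N/\{c^2(1-q)\}$, the conditional Markov inequality gives $\sum_{i\le N}W_i^2=O_p(N)$. By Cauchy–Schwarz and (2),
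$$
\sum_{i\in\Lambda\setminus R}W_i\le|\Lambda\setminus R|^{1/2}\Big(\sum_{i\le N}W_i^2\Big)^{1/2}=o_p(N)=o_p(|R|).
$$
Proposition 3 now gives $d_{\mathbf k}(\widehat P_{\rm tree},P^N_{\mathbf x})=o_p(1)$.

**Part C: from one tree to the forest.** This distance is at most $2$, so its expectation tends to zero. The trees are identically distributed, so the triangle inequality gives
$$
\sup_{B\ge1}\mathbb E\,d_{\mathbf k}(\widehat P_B,P^N_{\mathbf x})\le\mathbb E\,d_{\mathbf k}(\widehat P_{\rm tree},P^N_{\mathbf x})\to0 .
$$
By (2), the same limit holds with $P_{\mathbf x}$ in place of $P^N_{\mathbf x}$. ∎

## S4 Consistency without an Atom

*Proof of Theorem 6.* Put
$$
R:=\{i\in[N]:X_i\in L(\mathbf x)\},\qquad J:=\{i\in[N]:X_i\in B_{k_N}(\mathbf x)\},\qquad s:=|J|.
$$
By (B1), we may work on the event $\operatorname{diam}L(\mathbf x)<k_N$. For large $N$, (A1) and (A2) then give
$$
R\subseteq J,\qquad |R|\ge cNk_N^p,\qquad s\le C|R|,\qquad \nu\{L(\mathbf x)\}\ge ck_N^p .
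$$
When $\nu=P_X$, the last bound uses $P_X(A)=E_PP^N_X(A)$ for $A=B_{c_1k_N}(\mathbf x)$, and the fact that the lower bound in (A2) holds with $P$-probability tending to one.

**Part A: the two leaves contain the same sampled units.** Suppose that a sampled covariate $z$ lies in exactly one of $L^*(\mathbf x)$ and $L(\mathbf x)$.

- If $z\in L^*(\mathbf x)\setminus L(\mathbf x)$, then $L^*(z)=L^*(\mathbf x)$, while $L(z)$ and $L(\mathbf x)$ are disjoint. Hence $\nu\{L(\mathbf x)\}\le\nu\{L(\mathbf x)\triangle L(z)\}\le2D_N$.
- If $z\in L(\mathbf x)\setminus L^*(\mathbf x)$, then $L(z)=L(\mathbf x)$, while $L^*(z)$ and $L^*(\mathbf x)$ are disjoint. Hence $\nu\{L(\mathbf x)\}\le\nu\{L(\mathbf x)\setminus L^*(\mathbf x)\}+\nu\{L(z)\setminus L^*(z)\}\le2D_N$.

In either case $2D_N\ge ck_N^p$, which has vanishing probability by (B2). So $\sum_{i\in\Lambda\triangle R}W_i=0$ with probability tending to one. Proposition 3 gives $d_{\mathbf k}(\widehat P_{\rm tree},P_R)=o_p(1)$.

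**Part B: the oracle leaf is accurate.** The oracle leaf depends on the outcomes, so we bound its noise uniformly over boxes. Put $\varepsilon_i:=\phi_i-\mu_{\mathbf k}(P_{X_i})$ and
$$
\Gamma_N:=\frac1s\max_{A\text{ a box}}\Big\|\sum_{i\in J:\,X_i\in A}\varepsilon_i\Big\| .
$$
The Lipschitz condition and $s\le C|R|$ give $d_{\mathbf k}(P_R,P_{\mathbf x})\le C(k_N+\Gamma_N)$. Combining this with Part A and averaging over trees as in Section S3, we obtain, for almost every population sequence,
$$
\sup_{B\ge1}\mathbb E\,d_{\mathbf k}(\widehat P_B,P_{\mathbf x})\le C\,\Gamma_N+o(1). \tag{3}
$$

To bound $\Gamma_N$, condition on $X_1,X_2,\dots$. A nonempty subset of $J$ cut out by a box is determined by its $2p$ extreme coordinates, so there are at most $s^{2p}$ such subsets. Let $F$ be the norm of the sum over one of them. The $\varepsilon_i$ are independent and centered, with second moments at most $1$, so $F$ has mean at most $\sqrt s$.

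Moreover, $F$ is a function of at most $s$ independent outcomes, and changing one of them changes $F$ by at most $2$. McDiarmid's (1989) inequality states that such a function exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2s)}$. Therefore, for $\delta>0$,
$$
P\big(\Gamma_N>s^{-1/2}+\delta\mid X_1,X_2,\dots\big)\le s^{2p}e^{-\delta^2s/2}.
$$
By (A2), $s\ge mNk_N^p\to\infty$ almost surely, so $\Gamma_N\to0$ in $P$-probability. The left side of (3) is at most $2$, so its $P$-expectation tends to zero. This proves the first claim.

If $Nk_N^p/\log N\to\infty$, the last bound is almost surely summable in $N$. The Borel–Cantelli lemma, applied conditionally, gives $\Gamma_N\to0$ almost surely, and (3) proves the second claim. ∎

## S5 Consistency of Plug-in Estimators

*Proof of Corollary 7.* Theorem 4 and continuity at $P_{\mathbf x}$ give $\Psi(\widehat P_B)\xrightarrow{p_d}\Psi(P_{\mathbf x})$. By (2), $\Psi(P^N_{\mathbf x})\to\Psi(P_{\mathbf x})$ almost surely, so the triangle inequality gives the first claim. For the second, integrate $\mathbb P[d_v\{\Psi(\widehat P_B),\Psi(P_{\mathbf x})\}>\delta]$ over the population and apply bounded convergence. ∎
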